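# MINIMAX DECONVOLUTION OF PIECEWISE SMOOTH MULTIVARIABLE SIGNALS IN THE HAUSDORFF METRIC

Claude

*Autonomous unpublished manuscript*

A restored picture should have its edges in the right place and should not overshoot next to them. The Hausdorff distance between the graphs of the picture and its estimator expresses both requirements. We determine the minimax rate in this distance, logarithmic factor included, for signals of $d\ge2$ variables that are of class $C^s$ between unknown edges of class $C^\alpha$, for all $s,\alpha>1$ and sufficiently large norm bounds. Corners, junctions and arbitrarily small jumps are allowed, but cusps are not. The signal is convolved with a known, compactly supported kernel whose Fourier transform has exact order $(1+\|\xi\|)^{-\nu}$, and is observed with normal errors at $n$ uniformly distributed points. The rate is dictated by faint edges and by creases. For $\nu\ge3/2$ it is slower than $n^{-1/6}$, however smooth the pieces and the edges are. If $\alpha=s$, not even the supremum of the signal can be estimated faster. Linear estimators are worse by a power of $n$.

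**Key words:** Deconvolution, Piecewise Smooth Signals, Gibbs Phenomenon, Hausdorff Metric, Minimax Rate, Junctions, Linear Estimators.

**AMS subject classifications:** 62G08, 62C20, 94A12.

## 1. Introduction

When a blurred picture is restored, a slight displacement of an edge does little harm, whereas a bright fringe along it is conspicuous even if it is thin. The supremum norm overrates the first kind of error and integral norms overlook the second. For this reason Chandrawansa, Ruymgaart and van Rooij [2] judge a restoration by the Hausdorff distance $d_{\mathcal H}$ between completed graphs, a metric whose approximation theory is developed in Sendov [14]. Their data, and ours, are $n$ independent copies of $(Y,Z)$, where

$$Y=(w*\theta)(Z)+E. \tag{1.1}$$

Here $\theta$ is the signal on $\mathbb R^d$, $Z$ is a design point, $E$ is an error, and $w$ is a known kernel with degree of ill-posedness $\nu$. For piecewise Lipschitz signals they obtain the rate $n^{-1/(4\nu+4d+2)}\sqrt{\log n}$ by Cesàro averaging. They leave open what other averaging methods could achieve, and they record a suggestion of Hall that a procedure which treats the discontinuities separately might be faster than their linear one. We shall find the best possible rate for signals that are smoother than Lipschitz, and show that no linear method attains it.

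**Example:** The kernel used for illustration in [2] is $w(x_1,x_2)=\varphi(x_1)\varphi(x_2)$, where $\varphi(x)=(1-|x|)^+\cos x$, and the signal is the indicator of a square. Here $d=2$ and $\nu=4$. We will return to this kernel, with classes of signals that contain the square.

Related rate results concern other losses. Integral norms are used for indirect data by Candès and Donoho [1] and by del Álamo and Munk [4]. The set of edges is estimated from direct data by Korostelev and Tsybakov [11] and, with junctions allowed, by Henneuse [7]. Goldenshluger and Zeevi [6] recover a convex boundary from blurred data. Optimal rates for locating one blurred jump on the line are due to Neumann [13] and Goldenshluger, et al. [5]. These results on edges assume that the jump is bounded away from zero, and they do not control the values of the signal up to the edge. Closest to our lower bounds is the finding of Chen [3] and Hidalgo, et al. [8] that a break point in parametric regression, without blur, cannot be located uniformly faster than $n^{-1/3}$ if it may be either a jump or a kink.

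Let us describe the result. Throughout, $d\ge2$ and $s,\alpha>1$. The signals are $C^s$ between $C^\alpha$ edges that form no cusps. Put

$$\mu_0:=\max\Big\{\frac1\alpha,\frac2{s+1}\Big\},\qquad \mu_1:=\max\Big\{\frac1\alpha,\frac3{s+2}\Big\},$$

$$\begin{aligned}\kappa_0&:=\frac{d-1}{\min(s,\alpha)}+2\nu+3-(1-\mu_0)(2\nu-1)^+,\\ \kappa_1&:=\frac{d-1}{\alpha}+2\nu+3-(1-\mu_1)(2\nu-3)^+,\end{aligned} \tag{1.2}$$

$$\varepsilon_{n,k}:=\begin{cases}(\log n/n)^{1/\kappa_k},&\nu\ne k+\frac12,\\ n^{-1/\kappa_k},&\nu=k+\frac12,\end{cases}\qquad \varepsilon_n:=\max(\varepsilon_{n,0},\varepsilon_{n,1}). \tag{1.3}$$

Suppose that $w$ has compact support, that its Fourier transform is at least of order $(1+\|\xi\|)^{-\nu}$ in modulus, and that the design is uniform. Then the rate $\varepsilon_n$ is attained for all errors of bounded variance (Theorem 1). If this order is exact, the errors are normal and the norm bounds are large enough, no estimator does better (Theorem 2). For $\alpha>(s+2)/3$ the lower bound also covers product kernels like the one in the Example. When $\alpha=s$, the rate is $\varepsilon_{n,1}$, with

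$$\kappa_1=\frac{d-1}s+\begin{cases}2\nu+3,&\nu\le\frac32,\\[2pt] 6+\dfrac{3(2\nu-3)}{s+2},&\nu\ge\frac32.\end{cases} \tag{1.4}$$

The two exponents belong to two obstacles. The first is a faint edge: a jump of height $\varepsilon$ is displaced by $\varepsilon$. The second is a crease. Write $x=(y,t)$ with $t\in\mathbb R$, and compare

$$t\,\mathbb 1\{t<-\gamma(y)\}\qquad\text{and}\qquad t\,\mathbb 1\{t<\gamma(y)\},$$

where $\gamma\ge0$ is a bump of height $\varepsilon$. The second function overshoots the first by $\varepsilon$. Yet their difference has integral zero across the edge, and its first moment is only of order $\varepsilon^3$. This is the origin of the number 6 in Equation (1.4).

The main task is to show that there are no other obstacles, in particular none at the junctions. Our estimator is any member of the class that agrees with the data on a family of test functions concentrated along curved surfaces. We prove that a discrepancy between two signals, wherever it occurs, forces a discrepancy at a place where each of them has at most one edge. There one of the test functions detects it. The classes are defined in Section 2 and the estimators in Section 3. Section 4 contains the upper bound and Section 5 the lower bounds, including the one for linear estimators. Two computations are deferred to the Appendix.

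## 2. Notation and the Class of Signals

We write $a\lesssim b$ for $a=\mathcal O(b)$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\ll b$ for $a=o(b)$. The open ball with center $x$ and radius $r$ is $B(x,r)$. We use $\widetilde f(\xi):=\int e^{i\langle\xi,x\rangle}f(x)dx$, and $\|\cdot\|_{(q)}$ is the norm of the Sobolev space $H^q(\mathbb R^d)$. In any dimension, $\eta$ is a fixed smooth function with $0\le\eta\le1$ that equals 1 on $B(0,\frac12)$ and has support in $B(0,1)$.

Let $j=\lceil s\rceil-1$. The $C^s$ norm of $f$ on a ball is the maximum of the suprema of the operator norms of $D^0f,\dots,D^jf$ and the Hölder constant of order $s-j$ of $D^jf$. On balls of diameter at most 1 it is nondecreasing in $s$. By the Taylor polynomial of $f$ we mean the one of degree $j$.

For polynomials $\Pi$ of bounded degree, equivalence of norms gives three facts. Multiplying the radius of a ball by a constant changes $\sup|\Pi|$ by a bounded factor. On a ball of radius $r$, derivatives of order $i$ are $\mathcal O(r^{-i}\sup|\Pi|)$. Consequently:

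**(P)** If $B'\subset B$ are balls of comparable radii, then $B'$ contains a ball of comparable radius on which $\Pi$ has constant sign and $|\Pi|\asymp\sup_B|\Pi|$.

For bounded $f$, let $f_*$ and $f^*$ be its lower and upper semicontinuous envelopes. The completed graph is $\Gamma_f:=\{(x,z):f_*(x)\le z\le f^*(x)\}$, and $d_{\mathcal H}(f,g)$ is the Hausdorff distance between $\Gamma_f$ and $\Gamma_g$ in $\mathbb R^{d+1}$. This is the distance used in [2]. Clearly

$$|\sup f-\sup g|\le d_{\mathcal H}(f,g)\le\sup|f-g|. \tag{2.1}$$

**Definition:** Fix $\sigma>0$ and $L\ge2$. A function $\theta$ belongs to $\mathfrak D_{s,\alpha}$ if it vanishes outside $[-\sigma,\sigma]^d$ and has the following structure on every ball $B$ of radius $1/L$. There are at most $L$ *edge functions* $u_i$ on $B$, with $C^\alpha$ norms at most $L$ and $\|\nabla u_i\|\ge1/L$. The nonempty sets $\{x\in B:e_iu_i(x)>0\text{ for all }i\}$, where $e_i=\pm1$, are called *cells*. We require:

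(a) To each cell $A$ belongs a function $\theta_A$ on $B$ with $C^s$ norm at most $L$. For each $x\in B$ we have $\theta(x)=\theta_A(x)$ for some cell $A$ whose closure contains $x$.

(b) If $x\in A$ and $B(x,r)\subset B$, then $A\cap B(x,r)$ contains a ball of radius $r/L$.

Condition (b) is the familiar corkscrew condition, and it excludes cusps. For suitable $L$ the definition admits finitely many disjoint smooth bodies, any finite polyhedral partition (extend its faces to hyperplanes), and any image of such a partition under a $C^\alpha$ diffeomorphism. Nothing is assumed about the size of the jumps. The classes decrease as $s$ and $\alpha$ increase.

For small $\varepsilon>0$ and $k=0,1$ we introduce

$$\ell_0:=\varepsilon^{1/\min(s,\alpha)},\quad \ell_1:=\varepsilon^{1/\alpha},\quad h_k:=\varepsilon^{\mu_k},\quad \mathcal E_k:=\ell_k^{d-1}\varepsilon^{2k+4}\int_\varepsilon^{h_k}r^{2\nu-2k-2}dr. \tag{2.2}$$

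Then $\varepsilon\ll h_k\le\ell_k$, $\ell_0\le\ell_1$, and $h_k^{s+k+1}\le\varepsilon^{k+2}$. Moreover $\mathcal E_k\asymp\varepsilon^{\kappa_k}$, with an additional factor $\log(1/\varepsilon)$ if $\nu=k+\frac12$. Hence

$$\mathcal E_k\asymp\lambda:=\frac{\log n}n\qquad\text{when }\varepsilon=\varepsilon_{n,k}. \tag{2.3}$$

We also note that

$$\varepsilon^{2k+4}\int_\varepsilon^\delta r^{2\nu-2k-2}dr\le\varepsilon^2\delta^{2\nu+1},\qquad\delta\ge\varepsilon. \tag{2.4}$$

**Lemma 1:** *Let $f,g\in\mathfrak D_{s,\alpha}$ and $d_{\mathcal H}(f,g)>D$, where $0<D<1/L$. There are a point $x$ and a ball of radius $D/(16L^3)$ in $B(x,D)$ on which $|f-g|\ge D/4$. This ball lies in one cell of $f$ and in one cell of $g$, the cells being those of $B(x,1/L)$.*

**Proof:** We may assume that some $(x,z)\in\Gamma_f$ has distance more than $D$ from $\Gamma_g$. The disjoint open sets $\{g^*<z-D/2\}$ and $\{g_*>z+D/2\}$ then cover $B(x,D/2)$, so one of them contains this ball. Suppose it is the first; the other case is symmetric. By (a), $x$ lies in the closure of a cell $A$ with $f_A(x)\ge z$. By (b), $A\cap B(x,D/(4L))$ contains a ball of radius $D/(8L^2)$, and there $f\ge z-D/4$. Now apply (b) to $g$, with half this radius, at a point near the center of that ball. ∎

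## 3. Construction of the Estimators

**Basic assumptions:** The kernel $w$ is a finite signed measure with support in $[-\sigma,\sigma]^d$, and for some $\nu\ge0$,

$$|\widetilde w(\xi)|\gtrsim(1+\|\xi\|)^{-\nu},\qquad\xi\in\mathbb R^d. \tag{3.1}$$

The design point $Z$ is uniform on $\Sigma:=[-2\sigma,2\sigma]^d$. The error is independent of $Z$, has mean 0, and has variance at most $L^2$.

Fix an integer $m\ge\max(s,\alpha)^2$ and a smooth even function $\chi$ with support in $[-2,2]$ such that

$$\chi=1\text{ on }[-1,1],\qquad\int_0^\infty t^j\chi(t)dt=0,\quad j=0,\dots,2m. \tag{3.2}$$

Such a function exists because the monomials are linearly independent on $(1,2)$. A *probe* is a function of one of the forms

$$\eta\Big(\frac{x-x_0}b\Big),\qquad P(y,t)\,\eta\Big(\frac{y-y_0}b\Big)\sum_{i=0}^I\chi\Big(\frac{t-p(y)}{2^ir}\Big). \tag{3.3}$$

Here $(y,t)=O(x-x_0)\in\mathbb R^{d-1}\times\mathbb R$ with $O$ orthogonal, and $P,p$ are polynomials of degree at most $m$. Their coefficients, $\|x_0\|$ and $\|y_0\|$ are at most $n$ in modulus, while $1/n\le b\le1$ and $1/n\le r\le2^Ir\le1$.

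There are $\mathcal O(\log n)$ values of $I$ and boundedly many other parameters. As an element of $H^{\lceil\nu\rceil}$, a probe depends on these parameters with a Lipschitz constant bounded by a power of $n$. Hence there is a set $\Phi_n$ of at most $n^{C_1}$ nonzero probes that approximates every probe to within $n^{-d-3}$ in $H^\nu$.

We estimate $\langle\theta,\phi\rangle$ by the linear functional strategy (cf. [5]). Define $\phi^\#\in L^2$ by requiring its Fourier transform to be $\widetilde\phi(\xi)/\widetilde w(-\xi)$. Since $w*\theta$ is bounded and vanishes outside $\Sigma$, Plancherel's theorem and Equation (3.1) give

$$\mathbb E\,|\Sigma|Y\phi^\#(Z)=\langle\theta,\phi\rangle,\qquad\mathbb E\{Y\phi^\#(Z)\}^2\lesssim\|\phi\|_{(\nu)}^2 .$$

Next we use the median of means (Nemirovsky and Yudin [12]). Divide the sample into $\lceil8(C_1+2)\log n\rceil$ blocks of equal size, discarding a remainder. Average $|\Sigma|Y\phi^\#(Z)$ over each block, and let $M_n(\phi)$ be a median of these averages, rounded to a multiple of $\sqrt\lambda\|\phi\|_{(\nu)}$.

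By Chebyshev's inequality, each average is within a constant times $\sqrt\lambda\|\phi\|_{(\nu)}$ of its mean with probability at least $3/4$. By Hoeffding's [9] inequality, at least half of $j$ independent blocks fail with probability at most $e^{-j/8}$. Thus, for a suitable $C_0$ and large $n$, the signal $f=\theta$ satisfies

$$|M_n(\phi)-\langle f,\phi\rangle|\le C_0\sqrt\lambda\,\|\phi\|_{(\nu)}\qquad\text{for all }\phi\in\Phi_n \tag{3.4}$$

with probability at least $1-n^{-2}$.

We let $\widehat\theta_n$ be any $f\in\mathfrak D_{s,\alpha}$ that satisfies Equation (3.4), and $\widehat\theta_n:=0$ if there is none. Because of the rounding, only countably many choices are made, so measurability is no problem. Estimation under constraints of this kind goes back to Nemirovski; see [4].

If $\alpha=s$ is unknown but lies in $(1,s^*]$, take $m\ge(s^*)^2$. Among the numbers $s'=s^*-i/\log n>1$, $i=0,1,\dots$, find the largest for which some $f\in\mathfrak D_{s',s'}$ satisfies Equation (3.4). Call this function $\widehat\theta_n^{\,*}$, again with 0 as the default.

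If two members $f,g$ of the class satisfy Equation (3.4), then for every probe $\phi$

$$|\langle f-g,\phi\rangle|\le2C_0\sqrt\lambda\,\|\phi\|_{(\nu)}+C_2n^{-d-3}, \tag{3.5}$$

where $C_2$ is a constant.

**Example:** For the kernel of Section 1 we have $\widetilde\varphi(\xi)=\frac12\{\operatorname{sinc}^2\frac12(\xi-1)+\operatorname{sinc}^2\frac12(\xi+1)\}$. The two sines have no common zero, so $\widetilde\varphi(\xi)\asymp(1+|\xi|)^{-2}$. Hence Equation (3.1) holds with $\nu=4$.

## 4. An Upper Bound in the Hausdorff Metric

We will show that Equation (3.5) implies $d_{\mathcal H}(f,g)\lesssim\varepsilon_n$, uniformly over $f,g\in\mathfrak D_{s,\alpha}$. Take $\varepsilon=\varepsilon_n$ in Equation (2.2), so that $\mathcal E_0\gtrsim\lambda$ and $\mathcal E_1\gtrsim\lambda$.

Suppose to the contrary that $f=f_n$ and $g=g_n$ satisfy Equation (3.5) and $d_{\mathcal H}(f,g)\gg\varepsilon$ along a sequence of values of $n$. We pass to subsequences freely. Implied constants may depend on the subsequence, but not on $n$. Put $F:=f-g$. Whenever we use Equation (3.5), its left-hand side is at least of order $\varepsilon^{d+2}\ge n^{-d-2}$, so its last term can be dropped.

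Apply Lemma 1 with $\varepsilon\ll D\ll1$, and move the origin to the center of the ball it provides. Then

$$|F(0)|\gg\varepsilon,\quad\text{and no edge function of }f\text{ or }g\text{ vanishes in }B(0,D/(16L^3)). \tag{4.1}$$

All edge functions and smooth pieces are defined on a fixed ball around the origin, and the argument takes place within distance $o(1)$ of the origin.

**Lemma 2:** *Let $R$ have bounded $C^s$ norm, and let $F=R$ almost everywhere on a ball of radius $\asymp\ell_0$. Then $R=\mathcal O(\varepsilon)$ within distance $\mathcal O(\ell_0)$ of this ball.*

**Proof:** On the enlarged ball, $R$ differs from its Taylor polynomial by $\mathcal O(\varepsilon)$. Let $a$ be the supremum of the modulus of this polynomial there. Unless $a\lesssim\varepsilon$, property (P) gives a ball of radius $\asymp\ell_0$ on which $F$ has constant sign and $|F|\asymp a$. A probe of the first form, supported in this ball, has $|\langle F,\phi\rangle|\gtrsim a\ell_0^d$ and $\|\phi\|_{(\nu)}\lesssim\ell_0^{d/2-\nu}$. By Equations (3.5) and (2.4),
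$$a^2\ell_0^{d+2\nu}\lesssim\lambda\lesssim\mathcal E_0\le\varepsilon^2\ell_0^{d+2\nu}.$$
So $a\lesssim\varepsilon$ in any case. ∎

Let us now magnify the picture at a scale $\ell\to0$. Along a subsequence the number of edge functions is fixed, and for each of them $\nabla u(0)$ tends to some $n_u\ne0$ while $|u(0)|/\ell$ has a limit in $[0,\infty]$. Call $u$ *active* if this limit is 0. In that case $u(\ell z)/\ell\to\langle n_u,z\rangle$ locally uniformly, because $\alpha>1$. For some $0<c_0<1$, the inactive functions have no zero in $B(0,2c_0\ell)$.

The hyperplanes $n_u^\perp$ of the active functions of $f$ divide $\mathbb R^d$ into open convex cones, the *chambers* of $f$. We claim that, for large $n$, the cells of $f$ that meet $B(0,c_0\ell)$ correspond one-to-one to the chambers, through the signs of the active functions. The sign pattern of a chamber obviously occurs in $B(0,c_0\ell)$. Conversely, suppose that a pattern occurs there for infinitely many $n$. By (b), it holds on balls of radius $c_0\ell/L$ in $B(0,2c_0\ell)$. In the limit, the linear forms have the same signs on an open ball, so the pattern is that of a chamber.

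Two consequences will be needed for a point $z$ with $\|z\|<c_0$ and a sufficiently small fixed neighborhood $V$ of $z$. If $z$ lies in a chamber, then $\ell V$ lies in the corresponding cell. If $z$ lies on exactly one hyperplane, then only the cells of the two adjoining chambers meet $\ell V$. They are distinguished by the sign of any active function with that hyperplane. The same statements hold for $g$.

**Lemma 3:** *In suitable orthogonal coordinates $(y,t)$ there are functions $J(y,t)$, $\gamma_f(y)$ and $\gamma_g(y)$, defined on fixed neighborhoods of the origin and bounded in $C^s$, $C^\alpha$ and $C^\alpha$, respectively, such that*

$$|J(0)|\gg\varepsilon,\qquad\varepsilon\ll\gamma_f(0)\ll\ell_0,\qquad\varepsilon\ll-\gamma_g(0)\ll\ell_0,\qquad\nabla\gamma_f(0),\nabla\gamma_g(0)\to0. \tag{4.2}$$

*For every choice of $\ell\in[\ell_0,\ell_1]$ there are, along a subsequence, a ball $U\subset\{\|y\|\le\ell\}$ of radius $\rho\asymp\ell$ and functions $R_\pm$, bounded in $C^s$, such that almost everywhere on $U\times[-\rho,\rho]$*

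$$F=J\,\big(\mathbb 1\{t<\gamma_f\}-\mathbb 1\{t<\gamma_g\}\big)+R_-\mathbb 1\{t<\gamma_g\}+R_+\mathbb 1\{t>\gamma_g\}. \tag{4.3}$$

**Proof:** First magnify at the scale $\ell_0$. Write $f_\Omega$ and $g_{\Omega'}$ for the smooth pieces that belong to a chamber $\Omega$ of $f$ and a chamber $\Omega'$ of $g$. Lemma 2 shows that

$$f_\Omega(0)-g_{\Omega'}(0)=\mathcal O(\varepsilon)\qquad\text{if }\Omega\cap\Omega'\ne\emptyset. \tag{4.4}$$

Let $\Omega_0$ and $\Omega_0'$ be the chambers of the cells that contain the origin. Join a point of $\Omega_0$ to a point of $\Omega_0'$ by a generic segment, so that it crosses the hyperplanes of $f$ and $g$ one at a time. The last chamber of $f$ on this segment meets $\Omega'_0$. By Equations (4.1) and (4.4), there are consecutive chambers $\Omega_-,\Omega_+$ of $f$ on the segment for which $J:=f_{\Omega_-}-f_{\Omega_+}$ satisfies $|J(0)|\gg\varepsilon$.

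Let $H$ be the hyperplane between them. It is also a hyperplane of $g$. Otherwise $\Omega_-$ and $\Omega_+$ would meet the same chamber of $g$, and Equation (4.4) would give $J(0)=\mathcal O(\varepsilon)$. Therefore $H$ separates $\Omega_0$ from $\Omega_0'$.

Choose coordinates with $H=\{t=0\}$ and $\Omega_0\subset\{t<0\}$. Let $u$ and $v$ be active edge functions of $f$ and $g$ with hyperplane $H$, with signs chosen so that they increase in $t$ near the origin. Then $u(0)<0<v(0)$. By the implicit function theorem their zero sets near the origin are graphs $t=\gamma_f(y)$ and $t=\gamma_g(y)$, bounded in $C^\alpha$. Equation (4.2) follows from Equation (4.1) and the fact that $u$ and $v$ are active with hyperplane $H$.

Now magnify at the scale $\ell$. The functions $u$ and $v$ remain active. Since $\Omega_\pm$ are cones, their cells meet $B(0,c\ell)$ for every fixed $c>0$ and large $n$. So these cells correspond to chambers at the new scale as well. Their sign patterns differ only for functions with hyperplane $H$, and hence the new chambers share a wall in $H$.

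Take a point $z$ of small norm in this wall that lies on no other hyperplane of $f$ or $g$. On a cylinder $U\times[-\rho,\rho]$ around $\ell z$, with $\rho$ a small multiple of $\ell$, the function $f$ equals $f_{\Omega_-}$ below $\gamma_f$ and $f_{\Omega_+}$ above it. Similarly, $g$ equals one smooth piece $g_-$ below $\gamma_g$ and one smooth piece $g_+$ above it. This is Equation (4.3), with $R_\pm:=f_{\Omega_\pm}-g_\pm$. ∎

We call $U$ a *clear ball* at the scale $\ell$. Let $p$ and $\Delta$ be the Taylor polynomials at 0 of $\gamma_g$ and $\gamma_f-\gamma_g$. For $\ell\in[\ell_0,\ell_1]$ and $\|y\|\lesssim\ell$ we have

$$\gamma_g=p+\mathcal O(\varepsilon),\qquad\gamma_f=p+\Delta+\mathcal O(\varepsilon),\qquad|p|+|\Delta|\ll\ell. \tag{4.5}$$

The next lemma measures how visible the strip between the two edges is.

**Lemma 4:** *Let $U'$ be a ball of radius $b\gtrsim\ell_0$ inside a clear ball, and suppose that $\delta:=\sup_{U'}|\Delta|$ satisfies $\varepsilon\ll\delta\lesssim\ell_0$. Let $a\gg\varepsilon$, and let $P$ be a polynomial of degree at most $m$, with bounded coefficients, such that uniformly for $y\in U'$*

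$$\sup_{|t-p(y)|\le\delta}|P(y,t)|\lesssim a,\qquad\int_{\gamma_g(y)}^{\gamma_f(y)}JP\,dt\gtrsim a^2\delta. \tag{4.6}$$

*Put $k=0$ if $P$ is constant and $k=1$ otherwise. If $h\lesssim b$ and $h^{s+k+1}\lesssim\varepsilon^{k+1}\delta$, then*

$$b^{d-1}\Big\{\varepsilon^2\delta^{2\nu+1}+\varepsilon^{2k+2}\delta^2\int_\delta^{\max(h,\delta)}r^{2\nu-2k-2}dr\Big\}\ll\lambda. \tag{4.7}$$

*In particular, $b\asymp\ell_k$ is impossible.*

**Proof:** We have $F=R_+$ above both graphs and $F=R_-$ below both. For each $y\in U'$, both regions contain balls of radius $\asymp\ell_0$ within distance $\mathcal O(\ell_0)$ of $(y,p(y))$. By Lemma 2,

$$R_\pm(y,t)=\mathcal O(\varepsilon)\qquad\text{for }y\in U',\ |t-p(y)|\le4\delta. \tag{4.8}$$

Note that $\delta\ll\rho$ by Equation (4.5). Let $\mathcal R$ consist of $2\delta$ and of those numbers $4\delta,8\delta,\dots$ that do not exceed $\min(h,\rho/4)$. With $y_0$ the center of $U'$, put

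$$\phi_r:=P(y,t)\,\eta\Big(\frac{y-y_0}b\Big)\chi\Big(\frac{t-p(y)}r\Big),\qquad r\in\mathcal R.$$

Equation (4.3) applies on the support of $\phi_r$.

Let $a_r$ be the supremum of $|P|$ over $y\in U'$, $|t-p(y)|\le2r$. Then $a_{2\delta}\lesssim a$. Since $\nabla P$ is bounded and $a,r\ge\varepsilon$, we also have $a_r\lesssim a(r/\varepsilon)^k$. In the variables $(y,t-p(y))$, the function $P$ is a polynomial of bounded degree, and $r\lesssim b$. The change of variables has bounded derivatives. Hence the derivatives of $\phi_r$ of order $i$ are $\mathcal O(a_rr^{-i})$, and by interpolation

$$\|\phi_r\|_{(q)}\lesssim a_r\,b^{(d-1)/2}\,r^{1/2-q}\qquad\text{for each fixed }q\ge0. \tag{4.9}$$

Fix $y\in U'$, multiply Equation (4.3) by $P\chi((t-p)/r)$, and integrate over $t$. The factor $\chi$ equals 1 between the graphs, so the first term contributes at least a constant times $a^2\delta$. In the other two terms we replace $\gamma_g$ by $p$, at a cost $\mathcal O(a\varepsilon^2)$.

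For $r=2\delta$ these two terms are $\mathcal O(a\varepsilon\delta)$ by Equation (4.8). For larger $r$, expand $R_\pm$ in $t$ around $p(y)$. By Equation (3.2), the polynomial parts integrate to zero on each side of $p(y)$ separately. What remains is
$$\mathcal O(a_rr^{s+1})=\mathcal O(a\varepsilon^{-k}h^{s+k+1})=\mathcal O(a\varepsilon\delta).$$
Because $a\gg\varepsilon$, we conclude that

$$\langle F,\phi_r\rangle\gtrsim b^{d-1}a^2\delta,\qquad\text{uniformly in }r\in\mathcal R. \tag{4.10}$$

Equation (3.5) with $\phi=\phi_{2\delta}$ now gives $b^{d-1}a^2\delta^{2\nu+1}\lesssim\lambda$. We claim that also

$$b^{d-1}a^2\varepsilon^{2k}\delta^2\sum_{r\in\mathcal R}r^{2\nu-2k-1}\lesssim\lambda. \tag{4.11}$$

If $\nu\ne k+\frac12$, the sum is comparable to its largest term, and it suffices to use the corresponding $\phi_r$. If $\nu=k+\frac12$, we use the probe $\sum_r\phi_r$. For $r\le r'$, the $H^\nu$ inner product of $\phi_r$ and $\phi_{r'}$ is bounded in modulus by
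$$\|\phi_r\|_{(k)}\|\phi_{r'}\|_{(k+1)}\lesssim a^2\varepsilon^{-2k}b^{d-1}(r/r')^{1/2}.$$
Thus $\|\sum_r\phi_r\|_{(\nu)}^2\lesssim a^2\varepsilon^{-2k}b^{d-1}\,\#\mathcal R$, and Equation (4.11) follows from Equation (4.10).

The integral in Equation (4.7) is at most a constant times the sum in Equation (4.11). Since $a\gg\varepsilon$, Equation (4.7) is proved. Finally, if $b\asymp\ell_k$ we may take $h=h_k$. By Equation (2.4), the left-hand side of Equation (4.7) is then at least of order $\mathcal E_k\gtrsim\lambda$, which is a contradiction. ∎

It remains to choose the scale and the polynomial. Let $\ell$ be the largest number in $[\ell_0,\ell_1]$ for which

$$\delta\,\ell^{s-1}\le\varepsilon,\qquad\text{where }\delta:=\max_{\|y\|\le\ell}|\Delta(y)|. \tag{4.12}$$

The value $\ell_0$ qualifies by Equation (4.5). We have $\delta\gg\varepsilon$ by Equation (4.2). We also have $\delta\le\ell_0$. For $\alpha\le s$ this follows from $\ell=\ell_0$, and for $\alpha>s$ from $\delta\le\varepsilon/\ell_0^{s-1}=\ell_0$.

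Let $P_0$ be the Taylor polynomial of $J$ at the origin, and define

$$P(y,t):=P_0(y,t)-\int_0^1P_0\big(y,p(y)+\tau\Delta(y)\big)d\tau,$$

$$S(y):=\int_0^1P\big(y,p(y)+\tau\Delta(y)\big)^2d\tau,\qquad a^2:=\max_{\|y\|\le\ell}S(y).$$

Both $P$ and $S$ are polynomials with bounded coefficients, and $P$ has degree at most $m$. By equivalence of norms, $P(y,p+\tau\Delta)=\mathcal O(a)$ for $\|y\|\lesssim\ell$ and $|\tau|\lesssim1$.

Write $J_0(y):=J(y,p(y))$. Within distance $\mathcal O(\ell)$ of the origin, $\partial_t(J-P)=\mathcal O(\ell^{s-1})$. Equation (4.12) therefore yields

$$J(y,t)=J_0(y)+P(y,t)-P(y,p(y))+\mathcal O(\varepsilon)\qquad\text{for }\|y\|\lesssim\ell,\ |t-p(y)|\lesssim\delta. \tag{4.13}$$

In particular, $J=J_0+\mathcal O(a+\varepsilon)$ between the two graphs.

Suppose that $\|y_1\|\le\ell$, that $|\Delta(y_1)|\gg\varepsilon$, and that some clear ball contains a ball of radius $\asymp\ell_0$ within distance $\mathcal O(\ell_0)$ of $y_1$. We claim that then

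$$|J_0(y_1)|\lesssim a+\varepsilon. \tag{4.14}$$

To see this, let $B'$ be a ball of radius $\asymp\ell_0$ around $y_1$ that contains the ball just mentioned. Put $a':=\sup_{B'}|J_0|$ and $\delta':=\sup_{B'}|\Delta|$, so that $\varepsilon\ll\delta'\lesssim\ell_0$. If the claim fails, then $a'\gg a+\varepsilon$ along a subsequence. On $B'$ the function $J_0$ is within $\mathcal O(\varepsilon)$ of its Taylor polynomial at $y_1$. Two applications of (P) give a ball $U'$ of radius $\asymp\ell_0$ inside the clear ball on which $|J_0|\asymp a'$ and $|\Delta|\asymp\delta'$, both with constant sign. One of the constant polynomials $\pm a'$ then satisfies Equation (4.6), with $a'$ in place of $a$. This is impossible by Lemma 4 with $k=0$.

Apply Equation (4.14) first with $y_1=0$ and a clear ball at the scale $\ell_0$. The origin lies between the graphs and $|J(0)|\gg\varepsilon$, so we obtain $a\gg\varepsilon$.

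Next take a clear ball at the scale $\ell$. By (P) it contains a ball $U'$ of radius $\asymp\ell$ on which $S\asymp a^2$ and $|\Delta|\asymp\delta$, with constant sign. Equation (4.14), applied at a point of $U'$ where $|J_0|$ is nearly maximal, shows that $J_0=\mathcal O(a)$ on $U'$. Since $\int_p^{p+\Delta}P\,dt=0$, Equations (4.5) and (4.13) give

$$\int_{\gamma_g}^{\gamma_f}JP\,dt=\Delta S+\mathcal O(\varepsilon a\delta+\varepsilon a^2)=\Delta S+o(a^2\delta),\qquad y\in U'.$$

Thus Lemma 4 applies to $P$ or $-P$, with $k=1$ and $b\asymp\ell$. If $\ell=\ell_1$, which is always so when $\alpha\le s$, we have reached a contradiction.

Suppose then that $\ell<\ell_1$. In this case $\alpha>s$ and $\ell=(\varepsilon/\delta)^{1/(s-1)}\ge\ell_0$. If $\nu<\frac12$ or $\delta\ge h_0$, the first term in Equation (4.7) is already at least of order $\mathcal E_0$, which is a contradiction.

Otherwise $\nu\ge\frac12$ and $\varepsilon\le\delta\le h_0=\varepsilon^{2/(s+1)}$. Take $h:=2(\varepsilon^2\delta)^{1/(s+2)}$, so that $2\delta\le h\le2h_0\le2\ell$. Equation (4.7) gives

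$$G(\delta):=\Big(\frac\varepsilon\delta\Big)^{(d-1)/(s-1)}\varepsilon^4\delta^2r_*^{2\nu-3}\ll\lambda,$$

where $r_*:=\delta$ if $\nu\le\frac32$ and $r_*:=h$ if $\nu>\frac32$. For fixed $\varepsilon$, the function $G$ is a multiple of a power of $\delta$. Its minimum over $[\varepsilon,h_0]$ is therefore taken at an endpoint. But

$$G(\varepsilon)\asymp\varepsilon^{\kappa_1-(d-1)/\alpha}\gg\mathcal E_1,\qquad G(h_0)\asymp\varepsilon^{\kappa_0-(d-1)/(s^2+s)}\gg\mathcal E_0 .$$

This last contradiction shows that Equation (3.5) implies $d_{\mathcal H}(f,g)\lesssim\varepsilon_n$. We arrive at the following result.

**Theorem 1:** *Let $d\ge2$ and $s,\alpha>1$. Under the basic assumptions there is a constant $C$ such that, for all large $n$,*

$$\sup_{\theta\in\mathfrak D_{s,\alpha}}\mathbb P\{d_{\mathcal H}(\widehat\theta_n,\theta)>C\varepsilon_n\}\le n^{-2}. \tag{4.15}$$

*Hence $d_{\mathcal H}(\widehat\theta_n,\theta)=\mathcal O(\varepsilon_n)$ almost surely, and also in expectation, uniformly over the class. If $\alpha=s\in(1,s^*]$, the same holds for $\widehat\theta_n^{\,*}$, which does not depend on $s$.*

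**Proof:** Apply the implication just proved to $\widehat\theta_n$ and $\theta$, on the event that $\theta$ satisfies Equation (3.4). The next two statements follow from the Borel-Cantelli lemma and the bound $d_{\mathcal H}(\widehat\theta_n,\theta)\le2L$.

On the same event, $\widehat\theta_n^{\,*}$ and $\theta$ both belong to $\mathfrak D_{s_n,s_n}$, where $s_n:=s-1/\log n$. For large $n$, the Taylor polynomials for $s_n$ and $s$ have the same degree, and $r^{s_n}\le e\,r^s$ for $r\ge1/n$. The exact value of the Hölder exponent entered the argument only through Taylor remainders on balls and intervals of radius at least $1/n$. So the argument applies unchanged. ∎

## 5. Lower Bounds and Linear Estimators

**Further assumptions:** The error is standard normal. The constant $L$ is sufficiently large, in terms of $d,s,\alpha,\nu$ and $\sigma$. For some $\nu_1,\dots,\nu_d\ge0$ with sum $\nu$,

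$$|\widetilde w(\xi)|\lesssim\prod_{i=1}^d(1+|\xi_i|)^{-\nu_i}. \tag{5.1}$$

In one range of the parameters we need the stronger condition

$$|\widetilde w(\xi)|\lesssim(1+\|\xi\|)^{-\nu}. \tag{5.2}$$

Kernels satisfying Equations (3.1) and (5.2) exist for all $\nu\ge0$. For instance, multiply a Bessel potential kernel by a smooth cutoff with nonnegative Fourier transform.

We use the following form of the second moment method (see Ingster and Suslina [10]). It is proved in the Appendix.

**Lemma 5:** *Fix $\beta>0$. Let $\theta_0,\psi_1,\dots,\psi_N$ be bounded functions supported in $[-\sigma,\sigma]^d$, with $N\ge n^\beta$ and $\max_j\sup|\psi_j|\lesssim n^{-\beta}$. Suppose that for all real $c_j$*

$$\Big\|w*\sum_jc_j\psi_j\Big\|_{(0)}^2\le\tfrac14\beta|\Sigma|\lambda\sum_jc_j^2 .$$

*For any test of $\theta_0$ against the signals $\theta_0+\psi_j$, the probability of an error of the first kind and the largest probability of an error of the second kind have sum at least $1-o(1)$.*

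Let $\varepsilon:=c\,\varepsilon_{n,k}$ for a small constant $c>0$, and use the notation of Equation (2.2). If $\alpha\le s$, then $\varepsilon_{n,0}\lesssim\varepsilon_{n,1}$. So we need the case $k=0$ only when $\alpha>s$.

Choose orthogonal coordinates $(y,t)$ with the $t$-axis along $(1,\dots,1)$, and fix a large integer $q\ge\max(\nu,1)$. Take $N\asymp\ell_1^{1-d}$ points $y_j$ with $\|y_j\|\le\sigma/4$ and mutual distances at least $2^{q+3}\ell_1$. Put

$$\gamma_j(y):=\varepsilon\,\eta\Big(\frac{y-y_j}{\ell_1}\Big),\qquad J(y,t):=\begin{cases}\varepsilon\sum_j\eta\big((y-y_j)/\ell_0\big),&k=0,\\ t,&k=1,\end{cases}$$

$$\theta_0:=\eta(x/\sigma)\,J\,\mathbb 1\Big\{t<-\sum_j\gamma_j\Big\},\qquad\psi_j^0:=J\,\mathbb 1\{-\gamma_j\le t<\gamma_j\}. \tag{5.3}$$

Adding $\psi_j^0$ to $\theta_0$ reverses the $j$th bump of the edge. Since $J$ is bounded in $C^s$ and the edges are bounded in $C^\alpha$, all these signals belong to $\mathfrak D_{s,\alpha}$. We still have to suppress the low frequencies of $\psi^0_j$.

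Suppose first that $k=0$ and $\alpha>s$, or that $k=1$ and $\alpha>(s+2)/3$. Then $h:=h_k$ satisfies $h^{s+k+1}=\varepsilon^{k+2}$, and $h/\ell_k$ is a positive power of $\varepsilon$. Let $K$ be a smooth, compactly supported function on $\mathbb R$ with $|1-\widetilde K(\tau)|\lesssim\min(1,|\tau|)^q$, and let $K_h(t):=K(t/h)/h$. Define

$$\psi_j:=\psi_j^0-K_h*\psi_j^0, \tag{5.4}$$

where the convolution acts on $t$ only. For $k=0$ and $k=1$, respectively, the subtracted term equals

$$J\gamma_j\int_{-1}^1K_h(t-v\gamma_j)dv\qquad\text{and}\qquad-\frac{\gamma_j^3}2\int_{-1}^1(1-v^2)K_h'(t-v\gamma_j)dv.$$

Its derivatives of order $i$ are $\mathcal O(\varepsilon^{k+2}h^{-k-1-i})=\mathcal O(h^{s-i})$. So it is bounded in $C^s$ and uniformly $o(\varepsilon)$. Hence $\theta_j:=\theta_0+\psi_j$ belongs to $\mathfrak D_{s,\alpha}$.

Suppose next that $k=1$ and $\alpha\le(s+2)/3$, so that $h:=h_1=\ell_1$, and assume Equation (5.2). Let $T$ be translation by $3\ell_1$ in the first coordinate of $y$. We use the Prouhet-Thue-Morse signs
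$$\mathcal T:=\prod_{i=0}^{q-1}(1-T^{2^i})=\sum_{i=0}^{2^q-1}\pm T^i.$$
Replace each $\gamma_j$ by $\mathcal T\gamma_j$ in the definition of $\theta_0$, and obtain $\theta_j$ by reversing the sign of $\mathcal T\gamma_j$. The translates have disjoint supports, so $\psi_j:=\theta_j-\theta_0=\mathcal T\psi_j^0$. Again all these signals are in the class.

In both constructions $\sup|\psi_j|\lesssim\varepsilon$, and we show in the Appendix that

$$\Big\|w*\sum_jc_j\psi_j\Big\|_{(0)}^2\lesssim\mathcal E_k\sum_jc_j^2. \tag{5.5}$$

Since $\mathcal E_k\asymp c^{\kappa_k}\lambda$ for large $n$, Lemma 5 applies if $\beta$ and then $c$ are chosen small enough.

On the other hand, $\theta_j(y_j,\varepsilon/2)\ge\varepsilon/3$, while $\theta_0$ vanishes within distance $\varepsilon$ of this point. Hence $d_{\mathcal H}(\theta_j,\theta_0)\ge\varepsilon/3$. Given an estimator $\widehat\theta$, reject $\theta_0$ when $d_{\mathcal H}(\widehat\theta,\theta_0)\ge\varepsilon/6$. By Lemma 5, under one of the signals the loss is at least $\varepsilon/6$ with probability at least $\frac12-o(1)$.

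In the first construction with $k=1$ we have, in addition, $\sup\theta_0=0$ and $\sup\theta_j\ge\varepsilon/3$. So the same argument applies to estimators of the supremum. Together with Theorem 1 and Equation (2.1), this proves the main result.

**Theorem 2:** *Let $d\ge2$ and $s,\alpha>1$, and let the basic and further assumptions hold. If $\alpha\le(s+2)/3$, assume Equation (5.2) as well. Then, with $\varepsilon_n$ as in Equation (1.3),*

$$\inf_{\widehat\theta}\ \sup_{\theta\in\mathfrak D_{s,\alpha}}\mathbb E\,d_{\mathcal H}(\widehat\theta,\theta)\asymp\varepsilon_n, \tag{5.6}$$

*where the infimum is over all estimators. If $(s+2)/3<\alpha\le s$, then also*

$$\inf_{\widehat M}\ \sup_{\theta\in\mathfrak D_{s,\alpha}}\mathbb E\,|\widehat M-\sup\theta|\asymp\varepsilon_n. \tag{5.7}$$

Call an estimator *linear* if it has the form $\sum_iY_iW_i(x;Z_1,\dots,Z_n)$. This includes the Cesàro means of [2] and every other averaging method whose weights do not depend on the responses. Let $\mathfrak R\subset\mathfrak D_{s,\alpha}$ consist of the zero signal and the indicators of the rectangles $\prod_i[-\sigma,b_i)$ with $|b_i|\le3\sigma/4$.

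**Theorem 3:** *Under the basic and further assumptions,*

$$\inf_{\widehat\theta\text{ linear}}\ \sup_{\theta\in\mathfrak R}\mathbb E\,d_{\mathcal H}(\widehat\theta,\theta)\gtrsim\Big(\frac{\log n}n\Big)^{1/(2\nu+d+2)}. \tag{5.8}$$

*For $d\ge2$ and $s,\alpha>1$, the right-hand side exceeds $\varepsilon_n$ by a power of $n$.*

**Proof:** Put $\varepsilon:=c\lambda^{1/(2\nu+d+2)}$. Take $N\asymp\varepsilon^{-d}$ disjoint cubes $Q_j:=x_j+[-2\varepsilon,2\varepsilon)^d$ with $x_j\in[-\sigma/2,\sigma/2]^d$. Let $T_i$ be translation by $4\varepsilon$ in the $i$th coordinate, and put $\varphi_j:=\prod_i(1-T_i)^q\mathbb 1_{Q_j}$, so that $\varphi_j(x_j)=1$. By Equation (5.1), the Fourier multiplier of $w*\prod_i(1-T_i)^q$ is $\mathcal O(\varepsilon^\nu)$. Hence, for small $c$, Lemma 5 applies to $\theta_0:=0$ and $\psi_j:=4\varepsilon\varphi_j$.

By inclusion and exclusion, $\varphi_j$ is a sum of $N_0:=2^{d(q+1)}$ terms $\pm\mathbb 1_Q$, where $\mathbb 1_Q\in\mathfrak R$ and $\partial Q$ has distance at least $2\varepsilon$ from $x_j$.

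Use the same design points and errors for all signals. A linear estimator then has the form $\Lambda\theta+\Xi$, where the linear operator $\Lambda$ and the function $\Xi$ are random but do not depend on $\theta$. Suppose that its risk over $\mathfrak R$ is at most $\vartheta\varepsilon$, and fix $j$. With probability at least $1-(N_0+1)\vartheta$, the loss is less than $\varepsilon$ for the zero signal and for all the rectangles that occur in $\varphi_j$. On this event $\sup|\Xi|<\varepsilon$ and $|(\Lambda\mathbb 1_Q-\mathbb 1_Q)(x_j)|<2\varepsilon$. For large $n$ it follows that

$$(\Lambda\psi_j+\Xi)(x_j)\ge4\varepsilon(1-2N_0\varepsilon)-\varepsilon>2\varepsilon.$$

The test that rejects when $\max_j\widehat\theta(x_j)>2\varepsilon$ thus has total error at most $(N_0+2)\vartheta$. By Lemma 5, $\vartheta$ is bounded away from zero. The last statement holds because $\kappa_0$ and $\kappa_1$ are less than $2\nu+d+2$. ∎

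**Example:** The kernel of Section 1 satisfies Equation (5.1) with $\nu_1=\nu_2=2$. For normal errors and large $L$, the minimax rate over $\mathfrak D_{s,s}$ is $(\log n/n)^{1/\kappa_1}$, where
$$\kappa_1=6+\frac1s+\frac{15}{s+2}.$$
The exponent is $4/41$ for $s=2$, and it increases to $1/6$ as $s\to\infty$. Linear estimators cannot exceed the exponent $1/12$, even on rectangles. The general formula in Theorem 3 of [2] gives $1/26$ for this kernel.

**Remarks:** Equation (5.7) says how far overshooting can be controlled. Under its assumptions, any reconstruction method misses the highest value of some signal in the class by an amount of order $\varepsilon_n$. This remains so however much freedom is allowed in the position of the edges.

We always have $\kappa_0>2+(2\nu+d)/s$. So the exponent in Theorem 2 is strictly smaller than the classical exponent $s/(2s+2\nu+d)$ for signals without edges. On our classes Hall's suggestion is thus right in that nonlinear methods are faster than linear ones. Removing the discontinuities cannot, however, restore the smooth rate uniformly.

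The estimators require knowledge of $L$, and we make no claim that they can be computed efficiently. For product kernels with $\alpha\le(s+2)/3$ we have proved only the upper bound. Infinitely smoothing kernels and edges with cusps are not covered.

## References

[1] Candès, E.J. and Donoho, D.L., Recovering edges in ill-posed inverse problems: optimality of curvelet frames, *Ann. Statist.* **30** (2002), 784-842.

[2] Chandrawansa, K., Ruymgaart, F.H. and van Rooij, A.C.M., Controlling the Gibbs phenomenon in noisy deconvolution of irregular multivariable input signals, *J. Appl. Math. Stoch. Anal.* **13** (2000), 1-14.

[3] Chen, Y., Jump or kink: on super-efficiency in segmented linear regression breakpoint estimation, *Biometrika* **108** (2021), 215-222.

[4] del Álamo, M. and Munk, A., *Total Variation Multiscale Estimators for Linear Inverse Problems*, arXiv:1905.08515, 2019.

[5] Goldenshluger, A., Tsybakov, A. and Zeevi, A., Optimal change-point estimation from indirect observations, *Ann. Statist.* **34** (2006), 350-372.

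[6] Goldenshluger, A. and Zeevi, A., Recovering convex boundaries from blurred and noisy observations, *Ann. Statist.* **34** (2006), 1375-1394.

[7] Henneuse, H., *A Geometric Approach for Multivariate Jumps Detection*, arXiv:2410.03231, 2024.

[8] Hidalgo, J., Lee, H., Lee, J. and Seo, M.H., Minimax risk in estimating kink threshold and testing continuity, In: *Essays in Honor of Joon Y. Park: Econometric Theory*, Emerald 2023.

[9] Hoeffding, W., Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13-30.

[10] Ingster, Yu.I. and Suslina, I.A., *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer-Verlag, New York 2003.

[11] Korostelev, A.P. and Tsybakov, A.B., *Minimax Theory of Image Reconstruction*, Springer-Verlag, New York 1993.

[12] Nemirovsky, A.S. and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York 1983.

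[13] Neumann, M.H., Optimal change-point estimation in inverse problems, *Scand. J. Statist.* **24** (1997), 503-521.

[14] Sendov, B., *Hausdorff Approximations*, Kluwer, Dordrecht 1990.

## Appendix

**Proof of Lemma 5:** Put $m_j:=(w*\psi_j)(Z)$ and $G_{ij}:=n\,\mathbb E\,m_im_j$. By assumption, the matrix $G$ has operator norm at most $\frac14\beta\log n$. Let $\mathcal L_j$ be the likelihood ratio of $\theta_0+\psi_j$ with respect to $\theta_0$. The errors are normal, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence, uniformly in $i$ and $j$,

$$\mathbb E_{\theta_0}\mathcal L_i\mathcal L_j=(\mathbb E\,e^{m_im_j})^n\le\exp\{G_{ij}+n\,\mathbb E\,m_i^2m_j^2\}\le(1+o(1))(1+n^{\beta/4}|G_{ij}|).$$

Here we have used that $n\,\mathbb E\,m_i^2m_j^2\lesssim n^{-2\beta}G_{jj}\to0$. By the Cauchy-Schwarz inequality,

$$N^{-2}\sum_{i,j}|G_{ij}|\le N^{-1}\Big(\sum_{i,j}G_{ij}^2\Big)^{1/2}\lesssim N^{-1/2}\log n\le n^{-\beta/2}\log n.$$

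Therefore $\mathbb E_{\theta_0}(N^{-1}\sum_j\mathcal L_j-1)^2\to0$. So the total variation distance between the null distribution and the uniform mixture of the alternatives tends to zero, which proves the lemma. ∎

**Proof of Equation (5.5):** Let $(\zeta,\tau)$ be the frequencies dual to $(y,t)$, and put

$$\omega(\tau):=\min(h,1/|\tau|),\qquad\Psi_j(y,\tau):=\int_{-\gamma_j(y)}^{\gamma_j(y)}J(y,t)e^{i\tau t}dt.$$

As functions of $y$, the $\Psi_j$ are smooth and are supported in disjoint balls of radius $\ell_k$. They satisfy

$$|\Psi_j|\lesssim\min(\varepsilon^{k+2}|\tau|^k,\ \varepsilon/|\tau|),\qquad\|D_y^q\Psi_j\|\lesssim\varepsilon^2\ell_k^{-q}(1+\varepsilon|\tau|)^{q-1}. \tag{A.1}$$

The first bound uses integration by parts and, for $k=1$, the fact that $J$ is odd in $t$. For the second, note that the first derivative that falls on a limit of integration produces no factor $\tau$.

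Consider the construction in Equation (5.4). In a narrow cone around the $t$-axis, all the original frequency coordinates have modulus $\asymp|\tau|$. There Equation (5.1) gives $|\widetilde w|\lesssim|\tau|^{-\nu}$. Outside this cone, $|\widetilde w|\lesssim1\lesssim(\|\zeta\|/|\tau|)^q$. Consequently

$$|\widetilde w|^2\,|1-\widetilde K(h\tau)|^2\lesssim\omega^{2\nu}+\omega^{2q}\|\zeta\|^{2q}.$$

By Plancherel's theorem and the disjointness of the supports, the left-hand side of Equation (5.5) is at most a constant times

$$\sum_jc_j^2\iint\big\{\omega^{2\nu}|\Psi_j|^2+\omega^{2q}\|D_y^q\Psi_j\|^2\big\}\,dy\,d\tau. \tag{A.2}$$

Split the integral of the first term at $|\tau|=1/h$ and $|\tau|=1/\varepsilon$. By Equation (A.1) it is at most of order

$$\ell_k^{d-1}\Big\{\varepsilon^{2k+4}h^{2\nu-2k-1}+\varepsilon^{2k+4}\int_\varepsilon^hr^{2\nu-2k-2}dr+\varepsilon^{2\nu+3}\Big\}\lesssim\mathcal E_k .$$

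Since $\omega(\tau)(1+\varepsilon|\tau|)\le2h$, the integral of the second term is at most of order

$$\ell_k^{d-1}\varepsilon^4\Big(\frac h{\ell_k}\Big)^{2q}\int\frac{d\tau}{(1+\varepsilon|\tau|)^2}\lesssim\Big(\frac h{\ell_k}\Big)^{2q}.$$

This is $\mathcal O(\mathcal E_k)$ if $q$ is large enough, because $h/\ell_k$ is a positive power of $\varepsilon$.

In the second construction, the Fourier multiplier of $\mathcal T$ is $\mathcal O(\min(1,h\|\xi\|)^q)$. By Equation (5.2), its product with $\widetilde w$ is $\mathcal O(\omega^\nu)$. So only the first term in Equation (A.2) occurs, and it has been bounded above. ∎
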